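# The information in spike trains with bounded conditional rates: formulae of every order and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Panzeri and Schultz expressed the information in a population of spike trains, to second order in a short time window, through firing rates and pair correlations. We extend their result to every order, with explicit error bounds and without assuming analyticity. We suppose that conditional firing rates are uniformly bounded, and write $\Lambda$ for the bound integrated over cells and time. For $\Lambda\le1$ the full series converges, and its remainder after $k$ terms is $O(\Lambda^{k+1}/k)$. For larger $\Lambda$ it can diverge.

For a finite stimulus set we give a resummed formula, built from the correlation functions of order at most $k$, which converges for every $\Lambda$. When $k+1\ge3\Lambda$, its worst-case error is optimal among all formulae using the same data, up to a power of $k$ and a logarithmic factor. For a fixed number of stimuli and $\Lambda\to\infty$, exactly known correlations up to order $k$ determine the information with vanishing worst-case error if and only if $(k-3\Lambda)/\sqrt\Lambda\to+\infty$. For two stimuli and Poisson-dominated spike counts, the transition follows a normal distribution function. Below it, almost a full bit of purely temporal information can be invisible to these correlations.

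## 1 Introduction

Recordings from neuronal populations are usually summarised by firing rates and correlation functions. The mutual information between stimulus and response (Shannon, 1948) depends instead on the probabilities of complete spike patterns. It is therefore natural to ask how far the first description fixes the second.

Panzeri and Schultz (2001) gave an answer for windows containing few spikes. Building on Bialek et al. (1991), DeWeese (1996) and Panzeri et al. (1999), they computed the first two terms of an expansion of the full temporal information. These terms involve only rates, signal correlations and noise correlations. The derivation assumes that the window is short, that conditional firing rates do not diverge, and that the information is analytic in the window length. Its accuracy was assessed on simulated and recorded responses.

Later work has added third order correlations (Montangie and Montani, 2016), decomposed the information exactly when the full response distribution is known (Pola et al., 2003), and expanded it in the strength of pair correlations (Mahuas et al., 2023; Kühn et al., 2025). To our knowledge, none of these approaches bounds the error incurred when correlations above a given order are unknown, or identifies the order that a given window requires.

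We answer both questions for spike trains with bounded conditional rates. The governing quantity is a dimensionless spike number $\Lambda$. For $C$ cells whose conditional rates never exceed $r_{\max}$, observed for a time $T$, it is $Cr_{\max}T$. We prove that the short-window series converges when $\Lambda\le1$. For finite stimulus sets we then remove the restriction on $\Lambda$ by a resummation, and prove nearly matching lower bounds. For a fixed stimulus set and large $\Lambda$, the order of correlation needed in the worst case is $3\Lambda$, to within a multiple of $\sqrt\Lambda$.

Section 2 defines the problem, and section 3 introduces the correlation functions and our hypotheses. Section 4 states the results, and section 5 examines their limitations. Section 6 draws a consequence for temporal coding, and section 7 discusses related work. The proofs are in the appendices.

## 2 The information carried by a population of spike trains

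A spike is a point $y=(a,t)$ of $X=\{1,\dots,C\}\times[0,T]$, and $\int dy$ denotes summation over cells and integration over time. A response is an unordered list $x=(x_1,\dots,x_n)$ of spikes. We write $|x|=n$ and

$$\int\mathcal Dx=\sum_{n\ge0}\frac1{n!}\int_{X^n}dx_1\cdots dx_n .$$

A *model* consists of a stimulus distribution $P(s)$ and symmetric response densities $p(x|s)$ with $\int\mathcal Dx\,p(x|s)=1$. Brackets $\langle\cdot\rangle_s$ denote the stimulus average. The pooled density is $p(x)=\langle p(x|s)\rangle_s$, and $N$ is the total spike count under it. The information, in natural units, is

$$I=\int\mathcal Dx\,\Big\langle p(x|s)\ln\frac{p(x|s)}{p(x)}\Big\rangle_s .\tag{1}$$

For finitely many stimuli, with entropy $H(\mathcal S)$, an equivalent form is

$$I=H(\mathcal S)-\int\mathcal Dx\,\Psi\big((P(s)p(x|s))_s\big),\qquad \Psi(q)=\sum_sq_s\ln\frac{|q|}{q_s},\tag{2}$$

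where $|q|=\sum_s|q_s|$ and terms with $q_s=0$ vanish.

Our upper bounds use only the fact that $X$ is a measure space. They therefore also cover binned spike trains, where $X$ is finite. They cover the spike count information as well, on integrating out the times so that $X=\{1,\dots,C\}$. The lower bounds are stated for continuous time.

## 3 Correlation functions and response densities

Let $D$ be the operation of integrating over one additional spike, $Dg(x)=\int g(x,y)\,dy$. The correlation function

$$\rho(x|s)=\sum_{l\ge0}\frac{D^lp(x|s)}{l!}\tag{3}$$

is the density for finding spikes at $x$, whatever happens elsewhere (Daley and Vere-Jones, 2003). Its *order* is $|x|$, and we put $\rho(x)=\langle\rho(x|s)\rangle_s$.

At order one it is the firing rate $r(y;s)$, with stimulus average $r(y)$. The noise correlation $\gamma$ and signal correlation $\nu$ of Panzeri and Schultz are given by

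$$\rho(y,y'|s)=r(y;s)r(y';s)[1+\gamma(y,y';s)],\qquad \langle r(y;s)r(y';s)\rangle_s=r(y)r(y')[1+\nu(y,y')].$$

With $(N)_j=N(N-1)\cdots(N-j+1)$, equation (3) gives $\int_{X^j}\rho(x)\,dx=E(N)_j$.

Each result below uses one of the following hypotheses, where $\Lambda>0$.

**(H1) Bounded conditional rates.** There is a function $r_*$ with $\int r_*(y)\,dy\le\Lambda$ such that $\rho(x,y|s)\le r_*(y)\rho(x|s)$ for all $s$, $x$ and $y$.

**(H2) Bounded count moments.** $E(N)_j\le\Lambda^j$ for all $j\ge1$.

Hypothesis (H1) bounds the firing rate at $y$, given that spikes occurred at $x$. It is a uniform version of the scaling assumption of Panzeri and Schultz. It allows refractoriness, silent cells and discontinuous rates. By induction it implies

$$\rho(x|s)\le\rho_*(x):=\prod_ir_*(x_i),$$

so (H1) implies (H2). It also gives $D^{m+1}\rho\le\Lambda D^m\rho$. Equation (3) can then be inverted by an absolutely convergent series,

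$$p(x|s)=\sum_{m\ge0}\frac{(-1)^m}{m!}D^m\rho(x|s).\tag{4}$$

By a *formula of order $k$* we mean any function of the stimulus distribution and of the $\rho(x|s)$ with $|x|\le k$. For a given class of models, the best accuracy attainable at order $k$ is

$$\Delta_k=\inf_{\hat I\text{ of order }k}\ \sup_{\text{models}}|\hat I-I| .$$

This quantity is non-increasing in $k$. It is at least half the difference in information between any two models of the class that share their stimulus distribution and their correlation functions up to order $k$.

## 4 Analytical results

**The series to all orders.** Define $\kappa_m(x|s)$ by the power series identity

$$\ln\sum_{l\ge0}\frac{w^l}{l!}D^l\rho(x|s)=\sum_{m\ge0}\frac{w^m}{m!}\kappa_m(x|s),$$

and define $\kappa_m(x)$ in the same way from $\rho(x)$. Thus $\kappa_0=\ln\rho$, $\kappa_1=D\rho/\rho$ and $\kappa_2=D^2\rho/\rho-\kappa_1^2$. Omitting terms with $\rho(x|s)=0$, set

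$$I_k=\sum_{n+l+m=k}\frac{(-1)^{l+m}}{n!\,l!\,m!}\int_{X^n}dx\,\Big\langle D^l\rho(x|s)\,\big[\kappa_m(x|s)-\kappa_m(x)\big]\Big\rangle_s .\tag{5}$$

This is a formula of order $k$.

**Theorem 1.** *Assume (H1), with an arbitrary stimulus distribution. Then $|I_k|\le500\,\Lambda^k/(k(k-1))$ for $k\ge2$. If $\Lambda\le1$, then $I=\sum_{k\ge1}I_k$, and for every $k\ge1$*

$$\Big|I-\sum_{j=1}^kI_j\Big|\le\frac{500\,\Lambda^{k+1}}{k}.\tag{6}$$

The first two terms of the series are

$$I_1=\int dy\,\Big\langle r(y;s)\ln\frac{r(y;s)}{r(y)}\Big\rangle_s,$$

$$I_2=\frac12\iint dy\,dy'\,\Big\{r(y)r(y')\nu(y,y')+\Big\langle\rho(y,y'|s)\ln\frac{[1+\gamma(y,y';s)]\,r(y)r(y')}{\rho(y,y')}\Big\rangle_s\Big\}.$$

These are the two contributions found by Panzeri and Schultz. Indeed, the integrands of their components 2a and 2b add up to $\frac12[r(y)r(y')\nu-\rho(y,y')\ln(1+\nu)]$, and adding component 2c gives the integrand of $I_2$. The case $k=2$ of (6) therefore proves their formula with an error of at most $250\Lambda^3$.

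**A formula for every window.** The series can diverge for larger $\Lambda$ (section 5). To go further, we leave the logarithm unexpanded and change the weights $(-1)^m/m!$ in (4). For $d\ge0$, let $\beta^{(d)}_0,\dots,\beta^{(d)}_d$ solve the positive definite linear system

$$\sum_{m=0}^dQ_{|i-m|}\,\beta^{(d)}_m=\delta_{i0}\quad(0\le i\le d),\qquad Q_m=\sum_{j\ge0}\frac{\Lambda^{2j+m}}{j!\,(j+m)!}.\tag{7}$$

These weights depend only on $d$ and $\Lambda$. For a response with $n\le k$ spikes put

$$\hat p(x|s)=\sum_{m=0}^{k-n}\beta_m^{(k-n)}\,\Lambda^{-m}D^m\rho(x|s),\tag{8}$$

and put $\hat p(x|s)=0$ if $n>k$. Our resummed formula of order $k$ is

$$\hat I_k=H(\mathcal S)-\int\mathcal Dx\,\Psi\big((P(s)\max\{\hat p(x|s),0\})_s\big).\tag{9}$$

From now on $K=k+1$. The error is governed by

$$B=\min_{R\ge1}\ R^{-K}\exp\{\Lambda(2R-1-1/R)\}\le1.\tag{10}$$

For $K\ge3\Lambda$ the minimiser satisfies $K=\Lambda(2R+1/R)$, so that $R=(K+\sqrt{K^2-8\Lambda^2})/(4\Lambda)$.

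**Theorem 2.** *Let $k\ge1$, $K\ge3\Lambda$ and $M\ge2$.*

*(a) Every model with at most $M$ stimuli that satisfies (H2) has*

$$|\hat I_k-I|\le4KB\ln(4M/B).$$

*(b) There are two models satisfying (H1), each with two equiprobable stimuli, whose correlation functions agree up to order $k$ and whose informations differ by at least $B/(500K^{5/2})$.*

*Hence, for the class of models with at most $M$ stimuli, under either (H1) or (H2),*

$$\frac{B}{1000\,K^{5/2}}\le\Delta_k\le4KB\ln\frac{4M}{B}.\tag{11}$$

Taking $R=K/(2\Lambda)$ in (10) gives $B\le(2e\Lambda/K)^K$. Thus, for every fixed $\Lambda$, $\hat I_k$ converges to $I$ faster than any geometric sequence. If instead $M$ and $K/\Lambda>3$ are held fixed as $\Lambda\to\infty$, then $B$ decays exponentially, and (11) gives the exact exponent of $\Delta_k$.

For fixed $k$ and $\Lambda\to0$, $B$ is of order $\Lambda^{k+1}$. In particular, no formula based on rates and pair correlations improves on the order $\Lambda^3$ of the error of Panzeri and Schultz.

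**The threshold.** Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $\Lambda\to\infty$, with $k$ depending on $\Lambda$.*

*(a) Fix $M\ge2$. For the class of models with at most $M$ stimuli, under either (H1) or (H2),*

$$\Delta_k\to0\quad\text{if and only if}\quad\frac{k-3\Lambda}{\sqrt\Lambda}\to+\infty .$$

*(b) Consider the models with two stimuli that satisfy (H1) and in which $N$ is stochastically no larger than a Poisson variable of mean $\Lambda$. If $(k-3\Lambda)/\sqrt\Lambda\to\xi\in\mathbb R$, then for this class*

$$\Delta_k\to\tfrac12\,\Phi(-\xi)\ln2 .$$

The proof explains the constant 3. A response may contain about $\Lambda$ spikes, and specifying them uses $\Lambda$ orders of correlation. A further $2\Lambda$ orders are needed to recover the probability that no other spike occurred.

## 5 Limitations

**The length of the window.** The dependence on $k$ and $\Lambda$ in Theorem 1 cannot be improved, although the constant 500 is generous. Take two equiprobable stimuli. The first evokes no spikes, and the second evokes a single spike with probability $\Lambda\le1$ and otherwise none. Then (H1) holds and

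$$I=\tfrac{\Lambda}2\ln2+\tfrac12(1-\Lambda)\ln(1-\Lambda)-\big(1-\tfrac\Lambda2\big)\ln\big(1-\tfrac\Lambda2\big).$$

By (5), $I_k$ is proportional to $\Lambda^k$ in this family, so the $I_k$ are the terms of the Taylor series of $I$. For $k\ge2$ this gives $I_k=(\frac12-2^{-k})\Lambda^k/(k(k-1))$.

If the second stimulus instead evokes a Poisson train of mean $\Lambda$, then

$$I=\tfrac12(1-e^{-\Lambda})\ln2-\tfrac12\Lambda e^{-\Lambda}-\tfrac12(1+e^{-\Lambda})\ln\tfrac{1+e^{-\Lambda}}2 .$$

Again the $I_k$ are the Taylor terms. The branch points at $\Lambda=\pm i\pi$ make the series diverge for $\Lambda>\pi$. We do not determine where between $1$ and $\pi$ divergence first becomes possible.

**The hypotheses.** $\Lambda$ is an upper bound and must be supplied to (7). For bursting cells it may greatly exceed the mean count. Theorems 2 and 3 also require a finite stimulus set, although its size enters (11) only logarithmically.

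**The worst case.** The lower bounds concern guarantees over a class of models. For a particular population, a formula of much lower order may be accurate. Our results show that a guarantee of such accuracy needs assumptions beyond (H1).

**Finite sampling.** We treat the correlation functions as exactly known. Nothing is claimed about the number of trials needed to measure them, and the weights in (8) may amplify measurement errors.

## 6 Correlation order and pure temporal coding

The purely temporal information is $I-I_{\rm count}$, where $I_{\rm count}$ is the information in the vector of spike counts of the $C$ cells. For a fixed number of stimuli and large $\Lambda$ there are two regimes.

**Case 1, $(k-3\Lambda)/\sqrt\Lambda\to+\infty$.** The upper bound in Theorem 3(a) applies both to $I$ and to $I_{\rm count}$. Under (H2), correlations up to order $k$ therefore determine the purely temporal information with vanishing error.

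**Case 2, $(k-3\Lambda)/\sqrt\Lambda\to-\infty$.** Here the correlations can miss it entirely.

**Corollary.** *In Case 2, for all large $\Lambda$, there is a model satisfying (H1), with two equiprobable stimuli, such that:*

1. *for both stimuli, the correlation functions up to order $k$ are those of the same homogeneous Poisson process;*
2. *$I_{\rm count}=0$;*
3. *$I\to\ln2$ as $\Lambda\to\infty$.*

In these models every rate histogram and every correlogram up to order $k$ is flat, and $I_1=\dots=I_k=0$. Nevertheless the spike times of a single trial identify the stimulus with probability tending to one. The construction is in Appendix C.

## 7 Discussion

The expansion of Panzeri and Schultz (2001) is the beginning of a series that converges under (H1) with $\Lambda\le1$. In that range their analyticity assumption is unnecessary. For finite stimulus sets the short-window assumption can be dropped too, at a cost in correlation order that Theorems 2 and 3 quantify.

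The exact decompositions of Pola et al. (2003) and Scaglione et al. (2008) also apply to long windows, but they take the full response distribution as their input. Mahuas et al. (2023) and Kühn et al. (2025) work from low order statistics, and supply the missing ones through a maximum entropy model with pairwise interactions. Our bounds assume no such model. They complement the warning of Roudi et al. (2009) that the success of pairwise models at small spike numbers need not extend to large populations.

Several mathematical ingredients come from elsewhere. Improving a truncated inclusion–exclusion series by polynomial approximation is the idea of Linial and Nisan (1990), developed by Kahn et al. (1996) and Sherstov (2009). Those works estimate the probabilities of unions, and of other symmetric combinations, of finitely many events. We need the whole law of a point process, under a constraint on its count.

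Approximation by a polynomial times an exponential was studied through potential theory by Pritsker and Varga (1997). The critical degree $2\Lambda$ in Lemma 2 corresponds to their critical disc of radius $1/2$. Our proof of the explicit bound uses the Hankel operator familiar from the theory of Toeplitz determinants (Borodin and Okounkov, 2000). Lemma 3 adapts a standard continuity argument for conditional entropy (Winter, 2016). Moment matching is a standard route to lower bounds (see Wu and Yang, 2016), and the Bessel identities in Appendix C are forms of Lommel's expansions (Watson, 1944).

What these tools yield here is a worst-case answer to the question of how much finitely many correlation functions say about the information. It remains to find physiologically justified restrictions under which a much lower order provably suffices.

## Appendix A

This appendix proves Theorem 1. We write $[w^m]g$ for the coefficient of $w^m$ in $g$.

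**Lemma 1.** *Let $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ and $f(w)=\sum_m\alpha_mw^m/m!$. Then $\operatorname{Re}f>0$ for $|w|<1$, and*

$$\big|[w^m]\,f\ln f\big|\le\frac{24}{m(m-1)}\qquad(m\ge2).$$

*Proof.* The function $f$ is a convex combination of $e^w$ and its partial sums. On $w=e^{i\theta}$, the partial sums $1$ and $1+w$ have non-negative real part. The next has real part $(\cos\theta+\frac12)^2+\frac14$. All later ones, and $e^w$, differ from it by at most $e-\frac52<\frac14$. Hence $\operatorname{Re}f\ge0$ on the circle. Since $f(0)=1$, the minimum principle gives $\operatorname{Re}f>0$ inside.

Carathéodory's lemma states that an analytic function on the unit disc, with positive real part and value 1 at the origin, has coefficients of modulus at most 2 (Duren, 1983). It applies to $1/f$. Also $|\operatorname{Im}\ln f|\le\pi/2$, and for $m\ge1$ and $0<t<1$

$$t^m[w^m]\ln f=\frac i\pi\int_0^{2\pi}\operatorname{Im}\ln f(te^{i\theta})\,e^{-im\theta}d\theta .$$

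So the coefficients of $1+\ln f$ have modulus at most $\pi$. The coefficients of $f'$ are non-negative with sum at most $e$, and likewise for $f''$. It follows that every coefficient of

$$(f\ln f)''=f''(1+\ln f)+(f')^2/f$$

has modulus at most $\pi e+2e^2<24$. ∎

Fix $x$ with $\rho(x)>0$. For each $s$ with $\rho(x|s)>0$, let $f_s$ be the function of Lemma 1 with

$$\alpha_m=\frac{D^m\rho(x|s)}{\Lambda^m\rho(x|s)} .$$

This sequence is non-increasing by (H1). Define $f$ likewise from $\rho(x)$, so that $\rho(x)f=\langle\rho(x|s)f_s\rangle_s$. Set

$$G_x(w)=\Big\langle\rho(x|s)f_s\ln\frac{\rho(x|s)}{\rho(x)}\Big\rangle_s+\big\langle\rho(x|s)f_s\ln f_s\big\rangle_s-\rho(x)f\ln f=\sum_{m\ge0}g_m(x)w^m.\tag{A.1}$$

By (4), $p(x|s)=\rho(x|s)f_s(-\Lambda)$, so the integrand of (1) is $G_x(-\Lambda)$. By the definition of the $\kappa_m$, equation (5) reads

$$I_k=\sum_{n+m=k}\frac{(-\Lambda)^m}{n!}\int_{X^n}g_m(x)\,dx .\tag{A.2}$$

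We now bound $g_m$. Since $t\ln(1/t)\le1/e$,

$$\Big\langle\rho(x|s)\Big|\ln\frac{\rho(x|s)}{\rho(x)}\Big|\Big\rangle_s\le\Big\langle\rho(x|s)\ln\frac{\rho_*(x)}{\rho(x|s)}\Big\rangle_s+\rho(x)\ln\frac{\rho_*(x)}{\rho(x)}\le\frac2e\rho_*(x).$$

The last two terms of (A.1) have no constant coefficient, and their linear coefficients cancel. Lemma 1 therefore gives

$$|g_m(x)|\le\rho_*(x)\Big[\frac{2}{e\,m!}+\frac{48}{m(m-1)}\Big],\tag{A.3}$$

where the second term is present only for $m\ge2$.

We have $\int_{X^n}\rho_*\le\Lambda^n$. For $k=n+m$ and $m\ge2$, we also have $k(k-1)/(m(m-1))\le(1+n)(1+n/2)$. Hence, for $k\ge2$,

$$\frac{k(k-1)}{\Lambda^k}|I_k|\le\frac2e\,\frac{2^k}{(k-2)!}+48\sum_{n\ge0}\frac{(1+n)(1+n/2)}{n!}\le\frac{16}e+168e<500 .$$

Suppose that $\Lambda\le1$. The series for $f_s\ln f_s$ and $f\ln f$ converge absolutely on the closed unit disc. By continuity of $t\ln t$ on $[0,\infty)$, they represent these functions at $w=-\Lambda$, even when $\Lambda=1$. By (A.3) we may integrate (A.1) term by term and regroup as in (A.2). The term $n=m=0$ vanishes, so $I=\sum_{k\ge1}I_k$. Finally, $\sum_{j>k}1/(j(j-1))=1/k$ gives (6). ∎

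## Appendix B

This appendix proves the upper bounds in Theorems 2 and 3. Let $\beta^{(d)}(v)=\sum_m\beta^{(d)}_mv^m$, with $\beta^{(d)}=0$ for $d<0$. Define $\varepsilon^{(d)}_j$ by

$$\beta^{(d)}(v)e^{\Lambda v}-1=\sum_{j\ge0}\varepsilon^{(d)}_jv^j .$$

**Lemma 2.** *For every integer $d$ and every $R\ge1$,*

$$|\varepsilon_j^{(d)}|\le R^{-d-1}e^{\Lambda(R-1/R)}\quad(j\ge0),\qquad|\varepsilon_j^{(d)}|\le R^{d-j}e^{\Lambda(R-1/R)}\quad(j\ge1).$$

*Proof.* The case $d<0$ is immediate, so let $d\ge0$. We work in $L^2$ of the unit circle with normalised measure. Let $\mathcal L_{\le m}$ be the closed span of the $v^j$ with $j\le m$, and let $\Pi_{\le m}$ be the orthogonal projection on it. We use the same notation for other ranges of $j$.

Let $V$ be the span of the functions $v^me^{\Lambda v}$, $0\le m\le d$. Their Gram matrix is $(Q_{|i-m|})$, and their inner products with the constant 1 are $\delta_{m0}$. So (7) says that $\beta^{(d)}e^{\Lambda v}$ is the orthogonal projection of 1 on $V$.

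Put $u(v)=e^{\Lambda(v-1/v)}$. Then $|u|=1$ on the unit circle, and $|u|^{\pm1}\le e^{\Lambda(R-1/R)}$ on $|v|=R$. Parseval's identity on the latter circle gives

$$\sum_jR^{2j}\,\big|[v^j]\,u^{\pm1}g\big|^2\le R^{2m}e^{2\Lambda(R-1/R)}\|g\|^2\qquad(g\in\mathcal L_{\le m}).\tag{B.1}$$

This holds first for Laurent polynomials, and then in general by Fatou's lemma.

Multiplication by $e^{\Lambda v}$ is a bijection of $\mathcal L_{\ge0}$, and multiplication by $e^{-\Lambda/v}$ is a bijection of $\mathcal L_{\le d}$. Therefore

$$V=\mathcal L_{\ge0}\cap u\mathcal L_{\le d},\qquad V^\perp=\overline{\mathcal L_{<0}+u\mathcal L_{>d}} .$$

In particular $\beta^{(d)}e^{\Lambda v}=ug$ with $g\in\mathcal L_{\le d}$ and $\|g\|\le1$. Now (B.1) gives the second bound of the lemma.

For the first bound, let $\eta=R^{-d-1}e^{\Lambda(R-1/R)}$. It suffices to show that the distance from 1 to $V$ is at most $\eta$, and we may assume $\eta<1$. By (B.1), $\|\Pi_{>d}\,u^{-1}\Pi_{\le0}\|\le\eta$. Taking adjoints, $\|\Pi_{\le0}h\|\le\eta\|h\|$ for every $h\in u\mathcal L_{>d}$. If $h_0$ is the constant coefficient of such an $h$, then

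$$(1-\eta^2)|h_0|^2\le(1-\eta^2)\|\Pi_{\le0}h\|^2\le\eta^2\|\Pi_{>0}h\|^2 .$$

Rearranging gives $|h_0|\le\eta\|\Pi_{\ge0}h\|$. Neither side changes when an element of $\mathcal L_{<0}$ is added to $h$. Hence $|h_0|\le\eta\|h\|$ throughout $V^\perp$, so the projection of 1 on $V^\perp$ has norm at most $\eta$. ∎

We combine the two bounds as follows. Let $d\le k$ and $1\le R\le K/(2\Lambda)$. For $j\ge3K$, the second bound at radius $2R$ gives

$$|\varepsilon_j^{(d)}|\le(2R)^{K-1-j}e^K\le R^{-K}2^{3K-1-j}.$$

Set $c_j=1$ for $j<3K$ and $c_j=2^{3K-1-j}$ otherwise. Then, for all $j\ge0$,

$$|\varepsilon_j^{(d)}|\le c_j\,R^{-d-1}e^{\Lambda(R-1/R)},\qquad\sum_jc_j=3K+1\le4K.\tag{B.2}$$

**Lemma 3.** *Let $q(x)$ and $q'(x)$ take values in $[0,\infty)^M$, with $\int|q|\le1$ and $\int|q-q'|\le\delta$. Then*

$$\Big|\int\Psi(q)-\int\Psi(q')\Big|\le\delta\ln\big(eM(1+1/\delta)\big).$$

*Proof.* The function $\Psi$ is non-negative, concave and homogeneous of degree one. It is therefore superadditive and increasing in each coordinate. The entropy of a mixture is at most the mean entropy of its components plus the entropy of the mixing weights. For non-negative vectors $a$ and $t$, these facts give

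$$0\le\Psi(a+t)-\Psi(a)\le|t|\ln M+\Psi(|a|,|t|).$$

Let $a$ be the coordinatewise minimum of $q$ and $q'$, and take $t=q-a$ or $t=q'-a$. Jensen's inequality gives $\int\Psi(|a|,|t|)\le\Psi(1,\delta)\le\delta+\delta\ln(1+1/\delta)$. So both integrals in the lemma exceed $\int\Psi(a)$ by an amount between zero and the stated bound. ∎

**Proof of Theorem 2(a).** Substituting (3) into (8) gives, for $|x|=n$,

$$\hat p(x|s)-p(x|s)=\sum_{j\ge0}\varepsilon_j^{(k-n)}\Lambda^{-j}D^jp(x|s).$$

The substitution involves finitely many non-negative series, each finite almost everywhere by (H2). The identity also holds for $n>k$. The error on responses with $n$ spikes is thus

$$\delta_n:=\frac1{n!}\int_{X^n}\big\langle|\hat p(x|s)-p(x|s)|\big\rangle_s\,dx\le\sum_j|\varepsilon_j^{(k-n)}|\,W_{n,j},\tag{B.3}$$

where $W_{n,j}=\Lambda^{-j}(n+j)_j\,P(N=n+j)$. For $R\ge1$, the binomial theorem and (H2) give

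$$\sum_nR^nW_{n,j}=\Lambda^{-j}\sum_{i\ge0}\frac{(R-1)^i}{i!}E(N)_{i+j}\le e^{\Lambda(R-1)}.\tag{B.4}$$

Take $R$ to be the minimiser in (10), which satisfies $2\Lambda R\le K$. By (B.2)–(B.4),

$$\sum_n\delta_n\le R^{-K}e^{\Lambda(R-1/R)}\sum_jc_j\sum_nR^nW_{n,j}\le4KB .$$

Replacing $\hat p$ by its positive part cannot increase this error. Now apply Lemma 3 to (2) and (9), with $\delta=4KB$. Since $B\le1$ and $K\ge2$, we have $e(1+1/\delta)\le4/B$, and the result follows. ∎

**Upper bounds in Theorem 3.** Suppose that $(k-3\Lambda)/\sqrt\Lambda\to\xi\in\mathbb R$. Set

$$n_0=k-\lceil2\Lambda+\Lambda^{2/5}\rceil=\Lambda+\xi\sqrt\Lambda+o(\sqrt\Lambda).$$

For large $\Lambda$ we may use (B.2) with $R=\exp(\Lambda^{-1/3})$, for which $\Lambda(R-1/R)\le2\Lambda^{2/3}+1$. This gives $|\varepsilon_j^{(k-n)}|\le c_j\exp(1-\Lambda^{1/15})$ whenever $n\le n_0$. By (B.3), and by (B.4) with $R=1$,

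$$\sum_{n\le n_0}\delta_n\le4K\exp(1-\Lambda^{1/15})\to0 .$$

By Lemma 3, the part of the integral in (2) with $|x|\le n_0$ is therefore determined by $\hat p$ up to an error $o(1)$, uniformly over the class. The remaining part lies between $0$ and $P(N>n_0)\ln M$. Estimating it by half the supremum of this bound over the class yields

$$\Delta_k\le\tfrac12\ln M\ \sup_{\text{models}}P(N>n_0)+o(1).\tag{B.5}$$

In part (b), the central limit theorem for the Poisson law bounds the supremum by $\Phi(-\xi)+o(1)$, as required.

In part (a), let $\xi>0$. Use (B.4) with $j=0$ and $R=1+\xi/\sqrt\Lambda$. Markov's inequality gives

$$P(N>n_0)\le R^{-n_0}e^{\Lambda(R-1)}=e^{-\xi^2/2}+o(1).$$

Since $\xi$ is arbitrary and $\Delta_k$ is non-increasing in $k$, it follows that $\Delta_k\to0$ whenever $(k-3\Lambda)/\sqrt\Lambda\to+\infty$. ∎

## Appendix C

This appendix proves the lower bounds and the Corollary. All the models are perturbations of a Poisson process.

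Let $r$ be a constant rate on $X$ with integral $\lambda$, and let $N$ be Poisson with mean $\lambda$. Given a real sequence with $|b_n|\le1$ and $Eb_N=0$, define the responses to two equiprobable stimuli by

$$p(x|\pm)=e^{-\lambda}r^n(1\pm b_n),\qquad n=|x|.\tag{C.1}$$

The pooled process is Poisson. From (3) and (1),

$$\rho(x|\pm)=r^n(1\pm\mu_n),\qquad\mu_n=Eb_{N+n},\qquad I=E\varphi(b_N),\tag{C.2}$$

where $\varphi(b)=\frac12[(1+b)\ln(1+b)+(1-b)\ln(1-b)]$. The function $\varphi$ is even and convex, with $\varphi(0)=0$, $\varphi(1)=\ln2$ and $\varphi''\ge1$. If $|\mu_n|\le\mu<1$ for all $n$, then (H1) holds provided that

$$\lambda\,\frac{1+\mu}{1-\mu}\le\Lambda.\tag{C.3}$$

We next construct perturbations that low order correlations cannot detect. Let $c(v)$ be a real polynomial divisible by $v^K$, and set $a_n=[v^n]\,c(v)e^{\lambda(v-1/v)}$. Multiplying this Laurent series by $e^{-\lambda}e^{\lambda/v}$ shows that

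$$Ea_{N+n}=[v^n]\,c(v)e^{\lambda(v-1)}.\tag{C.4}$$

The right side vanishes for $0\le n\le k$. So adding a multiple of $a$ to $b$ changes neither the normalisation nor any correlation function of order at most $k$.

We also need a lower counterpart of Kapteyn's classical upper bound for the Bessel function $J_K$.

**Lemma 4.** *For $0<z<K$, let $U(z)=\min_{\sigma\ge1}\sigma^{-K}e^{z(\sigma-1/\sigma)/2}$. Then $J_K(z)\ge U(z)/(e\sqrt K)$.*

*Proof.* The minimiser satisfies $K=z(\sigma+1/\sigma)/2$. Hence $y_0:=zU'/U=\sqrt{K^2-z^2}$, and $U(z)\sim(ez/2K)^K$ as $z\to0$.

Put $y=zJ_K'/J_K$. Bessel's equation gives $zy'=y_0^2-y^2$. Near zero,

$$y=K-\frac{z^2}{2(K+1)}+O(z^4)>y_0 .$$

As long as $y>y_0$, the function $J_K$ is positive and increasing, so $y$ stays finite. At a first point of $(0,K)$ with $y=y_0$ we would have $(y-y_0)'=-y_0'>0$, which is impossible. Thus $J_K/U$ increases on $(0,K)$. Its limit at zero is $K^Ke^{-K}/K!\ge1/(e\sqrt K)$. ∎

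**Proof of Theorem 2(b).** Take

$$\lambda=\frac{K\Lambda}{K+1},\qquad t=\frac1{6K+3},\qquad c(v)=(-v)^K .$$

Then $|a_n|\le1$, since the $a_n$ are Fourier coefficients of a function of modulus one. Consider the two models (C.1) given by

$$b_n=t\big[(-1)^n-e^{-2\lambda}\big],\qquad b_n'=b_n+ta_n .$$

Both sequences have mean zero and are bounded by $3t$. So (C.3) holds with $\mu=3t$. By (C.4), the two models agree up to order $k$.

The sequence $b_n$ takes two values, which differ by $2t$. Hence $\varphi'(b_n)=A_0+A_1(-1)^n$ with $A_1\ge t$. Convexity and $Ea_N=0$ show that the two informations satisfy

$$I'-I\ge t\,E[\varphi'(b_N)a_N]=tA_1\,E[(-1)^Na_N].$$

The generating function $e^{z(w-1/w)/2}=\sum_mJ_m(z)w^m$, with $v=\sqrt2\,w$, gives

$$E[(-1)^Na_N]=e^{-\lambda}\,[v^0]\,(-v)^Ke^{\lambda(v-2/v)}=e^{-\lambda}\,2^{K/2}J_K(2\sqrt2\,\lambda).$$

Since $2\sqrt2\,\lambda<3\lambda<K$, Lemma 4 applies. Write its minimiser as $\sigma=\sqrt2R$, and put $\psi=2R-1-1/R$. Then $K=\lambda(2R+1/R)$ with $R\ge1/\sqrt2$. This forces $R\ge1$ and $\lambda\psi\le K$, and so $\Lambda\psi\le\lambda\psi+1$. Therefore

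$$E[(-1)^Na_N]\ge\frac{R^{-K}e^{\lambda\psi}}{e\sqrt K}\ge\frac{R^{-K}e^{\Lambda\psi}}{e^2\sqrt K}\ge\frac{B}{e^2\sqrt K}.$$

Finally $t\ge2/(15K)$ for $K\ge2$, and $(15e/2)^2<500$. Hence $I'-I\ge B/(500K^{5/2})$. ∎

**Lower bounds in Theorem 3.** Suppose that $(k-3\Lambda)/\sqrt\Lambda\to\xi\in\mathbb R$, and take $\lambda=\Lambda-1$. We construct an undetectable sequence that is close to $\pm(-1)^n$ once $n$ exceeds roughly $k-2\lambda$.

Set $L=\lceil\lambda\rceil$, $w=\lceil\lambda^{2/5}\rceil$ and $m=\lceil2\lambda\rceil$. Let $c(v)=F(-v)$, where

$$F(v)=\sum_lF_lv^l=v^K(1+v+\dots+v^{L-1})\Big(\frac{1+v+\dots+v^{w-1}}{w}\Big)^4 .$$

All the $F_l$ lie in $[0,1]$, and $F_l=1$ for $K+4w\le l<K+L$. For $0<|\theta|\le\pi$,

$$|F(e^{i\theta})|\le\min\Big\{L,\frac\pi{|\theta|}\Big\}\,\min\Big\{1,\frac{\pi}{w|\theta|}\Big\}^4.\tag{C.5}$$

The numbers $(-1)^na_n$ are the Fourier coefficients of $F(e^{i\theta})e^{-2i\lambda\sin\theta}$. The numbers $F_{n+m}$ are those of $F(e^{i\theta})e^{-im\theta}$. Since $|m\theta-2\lambda\sin\theta|\le|\theta|+\lambda|\theta|^3/3$, we obtain

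$$\tau:=\sup_n\big|(-1)^na_n-F_{n+m}\big|\le\frac12\int_{-\pi}^{\pi}\Big(1+\frac{\lambda\theta^2}3\Big)\min\Big\{1,\frac\pi{w|\theta|}\Big\}^4d\theta=O\Big(\frac1w+\frac\lambda{w^3}\Big).$$

Thus $\tau\to0$. Put $b_n=a_n/(1+\tau)$, so that $|b_n|\le1$ and (C.1) defines a model.

To check (H1), use (C.4) and (C.5), treating $|\theta|\le\pi/2$ and $|\theta|>\pi/2$ separately:

$$|\mu_n|\le\max_\theta|F(e^{i\theta})|\,e^{-\lambda(1+\cos\theta)}\le\max\{Le^{-\lambda},\,32/w^4\}=O(\lambda^{-8/5}).\tag{C.6}$$

So (C.3) holds for large $\Lambda$. The pooled count is Poisson with mean less than $\Lambda$, and the model belongs to every class in Theorem 3.

Its correlation functions up to order $k$ agree with those of the model $b=0$, which carries no information. Its own information satisfies

$$I\ge\varphi\Big(\frac{1-\tau}{1+\tau}\Big)\,P\big(K+4w-m\le N<K+L-m\big).\tag{C.7}$$

The lower limit for $N$ is $\lambda+\xi\sqrt\lambda+o(\sqrt\lambda)$, and the upper limit is asymptotic to $2\lambda$. The right side of (C.7) therefore tends to $\Phi(-\xi)\ln2$. This gives $\liminf\Delta_k\ge\frac12\Phi(-\xi)\ln2$ and completes part (b).

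If $(k-3\Lambda)/\sqrt\Lambda$ does not tend to $+\infty$, it stays below some finite $\xi$ along a subsequence. Monotonicity in $k$ then keeps $\Delta_k$ bounded away from zero along that subsequence. This completes part (a). ∎

**Proof of the Corollary.** Increasing $k$ if necessary, we may assume $k\ge3\Lambda-\Lambda^{2/3}$ while remaining in Case 2. Start from a homogeneous Poisson process of rate $r$ and total mean $\Lambda-1$. Divide $[0,T]$ into three intervals with mean counts $\lambda$, $\ell$ and $\ell$, where $\ell=\Lambda^{1/4}$ and $\lambda=\Lambda-1-2\ell$. Let $N_1$, $N_2$ and $N_3$ be the corresponding counts.

Construct $b$ from this $\lambda$ as in the preceding proof. Define $p(x|\pm)$ by multiplying the Poisson density by

$$1\pm b_{N_1}\operatorname{sign}(N_2-N_3).$$

If $x$ has $n_i$ spikes in the $i$th interval, independence of the three Poisson counts gives

$$\rho(x|\pm)=r^{|x|}\big[1\pm\mu_{n_1}\,E\operatorname{sign}(N_2+n_2-N_3-n_3)\big].$$

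Property 1 follows from (C.4), and (H1) follows from (C.6).

Exchanging the two short intervals preserves the Poisson law and the total count of every cell, but reverses the sign of $N_2-N_3$. The vector of spike counts therefore has the same law under both stimuli, which is property 2.

Finally, $I=P(N_2\ne N_3)\,E\varphi(b_{N_1})$. The first factor tends to 1 because $\ell\to\infty$. The second tends to $\ln2$ by (C.7), because $(K+4w-m-\lambda)/\sqrt\lambda\to-\infty$ and $K+L-m\sim2\lambda$. ∎

## References

Bialek, W., Rieke, F., de Ruyter van Steveninck, R. R. and Warland, D. (1991). Reading a neural code. *Science* 252: 1854–1857.

Borodin, A. and Okounkov, A. (2000). A Fredholm determinant formula for Toeplitz determinants. *Integral Equations and Operator Theory* 37: 386–396.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I, 2nd edn. Springer.

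DeWeese, M. (1996). Optimization principles for the neural code. *Network* 7: 325–331.

Duren, P. L. (1983). *Univalent Functions*. Springer.

Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. *Combinatorica* 16: 465–477.

Kühn, T., Mahuas, G. and Ferrari, U. (2025). Diagrammatic expansion for the mutual-information rate in the realm of limited statistics. arXiv:2504.06255.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10: 349–365.

Mahuas, G., Marre, O., Mora, T. and Ferrari, U. (2023). Small-correlation expansion to quantify information in noisy sensory systems. *Physical Review E* 108: 024406.

Montangie, L. and Montani, F. (2016). Effect of interacting second- and third-order stimulus-dependent correlations on population-coding asymmetries. *Physical Review E* 94: 042303.

Panzeri, S. and Schultz, S. R. (2001). A unified approach to the study of temporal, correlational, and rate coding. *Neural Computation* 13: 1311–1349. arXiv:physics/9908027.

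Panzeri, S., Schultz, S. R., Treves, A. and Rolls, E. T. (1999). Correlations and the encoding of information in the nervous system. *Proceedings of the Royal Society B* 266: 1001–1012.

Pola, G., Thiele, A., Hoffmann, K.-P. and Panzeri, S. (2003). An exact method to quantify the information transmitted by different mechanisms of correlational coding. *Network* 14: 35–60.

Pritsker, I. E. and Varga, R. S. (1997). The Szegő curve, zero distribution and weighted approximation. *Transactions of the American Mathematical Society* 349: 4085–4105.

Roudi, Y., Nirenberg, S. and Latham, P. E. (2009). Pairwise maximum entropy models for studying large biological systems: when they can work and when they can't. *PLoS Computational Biology* 5: e1000380.

Scaglione, A., Foffani, G., Scannella, G., Cerutti, S. and Moxon, K. A. (2008). Mutual information expansion for studying the role of correlations in population codes: how important are autocorrelations? *Neural Computation* 20: 2662–2695.

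Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal* 27: 379–423, 623–656.

Sherstov, A. A. (2009). Approximate inclusion-exclusion for arbitrary symmetric functions. *Computational Complexity* 18: 219–247.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd edn. Cambridge University Press.

Winter, A. (2016). Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. *Communications in Mathematical Physics* 347: 291–313.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62: 3702–3720.
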